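# What Is a Shaping Function Worth? The Sample Complexity of Reward Shaping in Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward shaping is used in problems whose state spaces are far too large to explore. Existing guarantees, however, count states, let the shaping error accumulate over the horizon, or require deterministic transitions. We determine how many samples are needed when the shaping function is the only prior knowledge. We consider entropy-regularized MDPs with horizon $H$, an arbitrary state space and stochastic transitions, accessed through a simulator. The shaping function gives the exponentiated optimal value to within a factor $\beta$. For every constant $\beta>1$, the sample complexity of acting near-optimally is $H^{\Theta(\log H/\log\log H)}$, whereas without shaping it is exponential. It is $H^{\Theta(\log H)}$ when $\beta=H^{\Theta(1)}$, and it is polynomial if and only if $\ln\beta\le H^{-\Omega(1)}$. The upper bound comes from a new form of policy iteration whose error after $L$ rounds is at most $H\ln\beta\,(\ln\beta/L)^L$. The lower bound holds for every algorithm, so the polynomial guarantee of Sinclair and Jerrum for deterministic problems has no stochastic counterpart. We also give quasi-polynomial bounds for shaping that is accurate only on average, and for unregularized problems with an action gap.

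## 1 Introduction

A reinforcement learning (RL) agent with no prior knowledge may have to search the whole state space. Practitioners avoid this by supplying a shaping function $\widetilde V$, a rough estimate of how good each state is. If $\widetilde V$ equals the optimal value function $V^\star$, one step of lookahead gives an optimal policy and the number of states is irrelevant. But $\widetilde V$ is never exact, and an agent that trusts it can lose a little at each of the $H$ steps.

Gupta, Pacchiano, Zhai, Kakade and Levine [8] modeled an imperfect shaping function by a sandwich condition: it is correct to within a factor $\beta$. They showed that such a function lets a learner discard part of the state space. Their bound grows with the number of remaining states, which can be exponential in $H$ even when $\beta$ is close to one. This leaves the following question open.

> *How many samples does RL need when a shaping function of quality $\beta$ is all that we know, and the number of states is unlimited?*

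The question needs some care. Standard examples, recalled in Section 3, show that a constant-factor sandwich cannot in general prevent exponential cost if the objective is unregularized, or if the agent can never return to a state. We therefore study the entropy-regularized objective with a simulator. This objective underlies maximum-entropy RL and the KL-regularized tuning of language models.

For deterministic transitions the answer is known to be polynomial in $\beta$ and $H$, by the backtracking walk of Sinclair and Jerrum [14, 13]. For stochastic transitions, the best bounds we know of are exponential in $H$.

We settle the stochastic case, up to a constant factor in the exponent, for all $\beta$ that are at most polynomial in $H$. Our algorithm, PI-Shaped, repeatedly corrects the shaping function by rollouts. A rollout stops early at a rate equal to the amount by which the current estimate exceeds its own Bellman backup. The analysis rests on two facts: (1) this rate keeps the estimate optimistic, however long the horizon is; (2) in each round, the excess at a state is multiplied by at most the decrease of the estimate there. The decreases sum to at most $\ln\beta$, so their product vanishes faster than exponentially. A recursive construction shows that no algorithm has a better exponent.

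## 2 Related Work

**Sample Complexity with Shaping and Advice.** Potential-based shaping preserves optimal policies [12]. Gupta et al. [8] and Golowich and Moitra [6] prove regret bounds in terms of the states or state-action pairs that the advice fails to rule out. Gupta et al. name horizon reduction and average-case shaping errors as open directions. Our bounds count no states and address both directions, in a different access model.

**Shortening the Horizon.** Sun, Bagnell and Boots [15] and Cheng, Kolobov and Swaminathan [5] use shaping to truncate or discount the problem. With shaping error $\eta$, lookahead of depth $k$ leaves a bias of order $\eta H/k$. These bounds reach constant accuracy only when $k$ is of order $H$. Li et al. [11] quantify the bias that remains when an imperfect process reward is optimized in place of the true reward.

**Sampling with Imperfect Value Functions.** With deterministic transitions, $e^{V^\star}$ is a weighted count of trajectories. Sinclair and Jerrum [14] showed that polynomial-factor estimates of such counts can be made arbitrarily accurate in polynomial time. Rohatgi et al. [13] brought this method to language models and extended it to average-case errors. Zhu and Lu [18] analyze sequential Monte Carlo in the same setting. These methods reweight whole trajectories. With stochastic transitions, that also reweights the randomness of the environment and solves a different, risk-seeking problem [10].

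**Planning and Policy Iteration.** Sparse sampling [9] and its regularized refinement [7] do not depend on the number of states, but are exponential in the horizon. Regularized policy iteration converges at the rate of the discount factor, and quadratically in a neighborhood that shrinks as the horizon grows [3]. Polynomial bounds for regularized RL are available given a function class with suitable structure [17]. Our iteration is a variant of $\lambda$-policy iteration [2] with a state-dependent $\lambda$ [16]. To our knowledge, the choice of $\lambda$ and its analysis are new. Nested simulation of depth much smaller than the horizon was used for optimal stopping by Chen and Goldberg [4]. Our lower bound uses a lazy simulation in the style of composition theorems for query complexity [1].

## 3 Overview

We consider an MDP with horizon $H\ge2$, $A\ge 2$ actions, transition kernel $P$ and rewards $r(s,a)\in[0,R]$, where $R\ge1$. The state space is countable and is divided into layers $\mathcal S_1,\dots,\mathcal S_{H+1}$. The last layer is terminal. The value of a policy $\pi$ at $s\in\mathcal S_h$ is
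$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{i=h}^H r(s_i,a_i)+\mathrm{Ent}\big(\pi(\cdot|s_i)\big)\,\Big|\,s_h=s\Big],$$
where $\mathrm{Ent}$ is the Shannon entropy in nats. Rewards in $[0,1]$ with entropy weight $\tau\le 1$ correspond to $R=1/\tau$.

A *value function* is a bounded function on states that vanishes on $\mathcal S_{H+1}$. All unmarked norms are supremum norms. For a bounded function $V$ and a nonterminal state $s$, define
$$Q_V(s,a)=r(s,a)+\mathbb E_{s'\sim P(\cdot|s,a)}V(s'),\qquad \mathcal TV(s)=\ln\sum_a e^{Q_V(s,a)},\qquad \pi_V(a|s)=e^{Q_V(s,a)-\mathcal TV(s)}.$$
The backup under a policy $\pi$ is
$$\mathcal T^\pi V:=\mathrm{Ent}(\pi)+\langle\pi,Q_V\rangle=\mathcal TV-\mathrm{KL}(\pi\,\|\,\pi_V).\tag{1}$$
The optimal value function satisfies $V^\star=\mathcal TV^\star$, and the optimal policy is $\pi^\star=\pi_{V^\star}$. Summing (1) along a trajectory gives the standard identity
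$$V^\star(s)-V^\pi(s)=\mathbb E_\pi\Big[\sum_{i=h}^H\mathrm{KL}\big(\pi(\cdot|s_i)\,\|\,\pi^\star(\cdot|s_i)\big)\,\Big|\,s_h=s\Big].\tag{2}$$

**Assumption 1 (Sandwich).** We are given $\beta>1$ and a value function $\widetilde V$ with $e^{\widetilde V}\le e^{V^\star}\le\beta e^{\widetilde V}$. We write $\eta=\ln\beta$, so that $\widetilde V\le V^\star\le\widetilde V+\eta$.

**Assumption 2 (Simulator).** A query consists of a previously seen state $s$ and an action $a$. It returns $r(s,a)$ and an independent draw from $P(\cdot|s,a)$.

As in [9], a *planner* receives a state, makes queries, and returns an action. Each call uses fresh randomness, so the law of the returned action defines a policy $\pi$. The planner is $\varepsilon$-optimal if $\|V^\star-V^\pi\|\le\varepsilon$. Its sample complexity is the largest number of queries in one call. Our results are governed by the exponent
$$\ell=\ell(\beta,H)=\frac{\ln H}{\ln\big(e+\frac{\ln H}{\ln\beta}\big)}.$$

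**Theorem 3.1 (Main, informal).** *Fix $\varepsilon\in(0,1]$, and consider MDPs in which $A$, $R$ and $\beta$ are at most polynomial in $H$. The optimal worst-case sample complexity of an $\varepsilon$-optimal planner is at most $H^{O(1+\ell)}$. It is at least $H^{\Omega(\ell)}$ once $\ell$ exceeds an absolute constant.*

| Quality of the shaping | Deterministic transitions [14, 13] | Stochastic transitions (this paper) |
|---|---|---|
| $\ln\beta\le H^{-\Omega(1)}$ | polynomial | polynomial, and only in this case |
| any constant $\beta>1$ | polynomial | $H^{\Theta(\log H/\log\log H)}$ |
| $\beta=H^{\Theta(1)}$ | polynomial | $H^{\Theta(\log H)}$ |

Three standard examples explain the choice of setting.

- *No shaping.* Hide a rewarding path of length $H/2$ below one leaf of a binary tree of depth $H/2$. Finding it takes exponentially many queries.
- *No regularization.* Give one leaf of a binary tree reward $1$, and all other leaves reward $1/\beta$. The constant $1/\beta$ is within a factor $\beta$ of every optimal value, and it does not help to find the best leaf.
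- *No simulator.* Let each episode begin in one of very many independent copies of a problem. No state is seen twice, so the agent must choose each action before learning what it does.

**Contributions.** We give a policy iteration scheme that needs only about $\ell$ rounds (Theorem 5.3), implement it by sampling (Theorem 5.4), and prove a matching lower bound (Theorem 5.5). Section 6 weakens the sandwich to an average-case condition and returns to the unregularized objective.

## 4 The PI-Shaped Algorithm

For a value function $V$, define its *excess* at nonterminal states by
$$\rho_V=(V-\mathcal TV)_+ .$$
Consider the following rollout. At state $s$, stop with probability $\rho_V(s)/(1+\rho_V(s))$ and collect $V(s)$. Otherwise act according to $\pi_V$, collect reward and entropy, and continue. Let $\Lambda V$ be the expected total. Equivalently, $U=\Lambda V$ is the value function determined by the backward recursion
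$$U=\frac{\rho_V\,V+\mathcal T^{\pi_V}U}{1+\rho_V}.\tag{3}$$

Like the algorithm of [8], ours uses the upper end of the sandwich as an optimistic estimate.

**Algorithm 1: PI-Shaped**

1. Set $V_0=\widetilde V+\eta$ on nonterminal states, and $V_0=0$ on terminal states.
2. For $j=0,\dots,L-1$, set $V_{j+1}=\Lambda V_j$.
3. Return $\pi_{V_L}$.

To run this without enumerating states, we simulate the rollout of each round using samples from the previous round. The parameters are a number of rounds $J$ and sample sizes $n_0,\dots,n_J$. All calls use fresh randomness.

**Algorithm 2: PI-Shaped with sampling**

$\mathrm{Estimate}_j(s)$:

1. Let $\hat v$ be the average of $n_j$ calls to $\mathrm{Sample}_j(s)$.
2. For each $a$, let $\hat Q(a)$ be the average of $n_j$ draws of $r(s,a)+\mathrm{Sample}_j(s')$, with $s'\sim P(\cdot|s,a)$.
3. Return $\hat v$, the distribution $\hat\pi\propto e^{\hat Q}$, and $\hat\rho=\big(\hat v-\ln\sum_ae^{\hat Q(a)}\big)_+$.

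$\mathrm{Sample}_j(s)$:

1. If $s$ is terminal, return $0$. Otherwise, if $j=0$, return $\widetilde V(s)+\eta$.
2. Call $\mathrm{Estimate}_{j-1}(s)$. With probability $\hat\rho/(1+\hat\rho)$, return $\hat v$.
3. Otherwise draw $a\sim\hat\pi$ and $s'\sim P(\cdot|s,a)$, and return $r(s,a)+\mathrm{Ent}(\hat\pi)+\mathrm{Sample}_j(s')$.

$\mathrm{Plan}(s)$: call $\mathrm{Estimate}_J(s)$ and return $a\sim\hat\pi$.

## 5 Analyzing PI-Shaped

Call a bounded function $V^-$ a *subsolution* if $V^-\le\mathcal TV^-$ at nonterminal states. Call a bounded function $V^+$ a *supersolution* if $V^+\ge\mathcal TV^+$ there. Adding a constant at all states preserves either property. The function $V^\star$ has both.

**Lemma 5.1 (Optimism).** *Let $V$ be a value function. If $V\ge V^-$ at all states for a subsolution $V^-$, then $\Lambda V\ge V^-$. If $V\le V^+$ at all states for a supersolution $V^+$, then $\Lambda V\le V^+$.*

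**Lemma 5.2 (Decay of the excess).** *At every nonterminal state, $\rho_{\Lambda V}\le\rho_V\cdot(V-\Lambda V)_+$.*

Both lemmas are proved in Appendix A.1.

### 5.1 Main Results

**Theorem 5.3 (Number of rounds).** *Under Assumption 1, for every $L\ge1$, the policy $\pi$ returned by Algorithm 1 satisfies*
$$V^{\pi}\le V^\star\le V_L\le V^{\pi}+H\eta\Big(\frac{\eta}{L}\Big)^{L}.$$

The horizon appears only as a prefactor. For constant $\beta$, it follows that $O(\log H/\log\log H)$ policy evaluations give constant accuracy.

**Theorem 5.4 (Upper bound).** *Under Assumptions 1 and 2, let $\varepsilon\in(0,1/2]$. With the parameters of Appendix A.4, Algorithm 2 is an $\varepsilon$-optimal planner with sample complexity at most*
$$(\beta AHR)^{O\left(1+\ln\beta+\ell+\ln\ln(4/\varepsilon)\right)}\;\varepsilon^{-10}.$$

The running time obeys a bound of the same form. If $\beta\le H^{O(1)}$ then $\ln\beta=O(\ell)$, which gives the upper bound of Theorem 3.1.

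**Theorem 5.5 (Lower bound).** *Let $\beta>1$ and $H$ satisfy $\ell\ge56$. For every planner with sample complexity at most $H^{\ell/336-2}$, there is a finite MDP with $A=2$ and $R=1$, and a shaping function satisfying Assumption 1, on which the planner's policy has $V^\star(s_1)-V^\pi(s_1)\ge2$ at the initial state $s_1$. This holds even if the planner knows the transition kernel and may query any state.*

The full proofs are in Appendices A and B.

### 5.2 Proof Intuitions and Sketch

**Improved Horizon Dependence.** Fix a state. By Lemma 5.2, its excess can stay positive for $L$ rounds only if its estimate falls in each of them. By Lemma 5.1, the estimate never falls below $V^\star$, so the $L$ decreases sum to at most $\eta$. Their product is therefore at most $(\eta/L)^L$. Finally, the policy of an optimistic estimate loses at most $H$ times the largest excess.

**Sampling.** We analyze the expected output of $\mathrm{Sample}_j$. This is a deterministic function, and it follows the iteration $V\mapsto\Lambda V$ up to a uniformly small error. No union bound over states is needed. Inverse-polynomial accuracy in each round suffices for constant $\varepsilon$, so each round multiplies the cost by a polynomial.

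**Lower Bound.** Suppose a bonus of size at most $u$ depends on a hidden random walk. The bonus is worth more, by order $u^2$, if the agent's actions drive the walk than if the environment's coins drive it. We arrange that the two cases cannot be distinguished without learning $H^{\Omega(1)}$ bonuses.

Playing this game $O(1/u)$ times in a row restores a difference of order $u$. That difference then serves as the bonus of a new game. Each level multiplies the cost by $H^{\Omega(1)}$, multiplies the horizon by $O(1/u)$, and uses up $u$ of the allowed shaping error. With $u\approx\eta/L$, a construction with $L$ levels needs a horizon of roughly $(L/\eta)^L$. This is the expression in Theorem 5.3.

## 6 Practical Considerations: Average-Case Errors and Unregularized Rewards

A learned shaping function may be badly wrong at some states. For a quasi-polynomial bound, it only has to be accurate on average along the trajectories of the optimal policy. The following condition is modeled on the one used in [13] for deterministic problems.

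**Theorem 6.1.** *Replace Assumption 1 by the condition that, from a given initial state $s_1$,*
$$\mathbb E_{\pi^\star}\exp\big(2|\widetilde V(s_h)-V^\star(s_h)|\big)\le\kappa\qquad\text{for all }h\le H.$$
*Let $\varepsilon\in(0,1/2]$ and $M=\kappa AHR/\varepsilon$. There is a planner with sample complexity $M^{O(\ln M)}$ whose policy satisfies $V^\star(s_1)-V^\pi(s_1)\le\varepsilon$.*

The hard example for unregularized problems in Section 3 relies on ties between actions. With an action gap, regularization can be used purely as an algorithmic device. Let $V^\circ$ and $Q^\circ$ be the optimal values without the entropy term.

**Corollary 6.2.** *Suppose rewards lie in $[0,1]$, and at every nonterminal state all actions but one satisfy $Q^\circ(s,a)\le V^\circ(s)-\Delta$, where $0<\Delta\le1$. Suppose $\widetilde V\le V^\circ\le\widetilde V+C\Delta$. For $\varepsilon\in(0,1/2]$, there is a planner that is $\varepsilon$-optimal for the unregularized objective and has sample complexity*
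$$\big(AH/(\Delta\varepsilon)\big)^{O\left((1+C)^2\ln(AH/\varepsilon)\right)}.$$

One-step lookahead is guaranteed to find the optimal action only when $C<1$. The corollary allows the shaping error to be any constant multiple of the gap. Both results are proved in Appendix C.

## 7 Discussion

In regularized planning, a shaping function that is correct to within a constant factor reduces the cost from exponential to $H^{\Theta(\log H/\log\log H)}$, whatever the state space. It does not reduce the cost to polynomial. Search methods guided by an imperfect value function therefore lose their polynomial worst-case guarantees once the environment responds at random, and no change of algorithm restores them.

The algorithm also suggests a simple rule for using shaping. A rollout should bootstrap from the current estimate only where that estimate exceeds its own backup, at a rate equal to the excess. It would be useful to know whether this rule keeps its fast convergence when the iterates are fitted by regression.

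## A Full Proofs of the Upper Bounds

### A.1 Proofs of Lemmas 5.1 and 5.2

Write $U=\Lambda V$, $\pi=\pi_V$ and $\rho=\rho_V$.

**Proof of Lemma 5.1.** The supersolution claim follows by backward induction. At terminal states, $U=V\le V^+$. If $U\le V^+$ on the next layer, then $\mathcal T^\pi U\le\mathcal TV^+\le V^+$. By (3), $U$ is an average of $V$ and $\mathcal T^\pi U$, so $U\le V^+$.

For the subsolution claim, let $\psi(x)=x-1+e^{-x}$. This function is convex and nonnegative. On $[0,\infty)$ it is increasing and at most $x$. We prove the stronger inequality
$$U-V^-\ge\psi(V-V^-)\tag{4}$$
by backward induction. At terminal states it holds because $U=V$.

Suppose (4) holds on the next layer. By Jensen's inequality,
$$Q_U\ge Q_{V^-}+\psi(Q_V-Q_{V^-})=Q_V-1+e^{Q_{V^-}-Q_V}.$$
Average this under $\pi=e^{Q_V-\mathcal TV}$ and add $\mathrm{Ent}(\pi)$. Since $\mathcal T^\pi V=\mathcal TV$ and $\mathcal TV^-\ge V^-$, we obtain
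$$\mathcal T^\pi U\ge\mathcal TV-1+e^{\mathcal TV^--\mathcal TV}\ge V^-+\psi(\mathcal TV-V^-).$$

Let $x=V-V^-\ge0$ at the current state. If $\rho=0$, then $U=\mathcal T^\pi U$ and $\mathcal TV-V^-\ge x$, so (4) follows from the monotonicity of $\psi$. If $\rho>0$, then $\mathcal TV-V^-=x-\rho$, and (3) gives
$$U-V^-\ge\frac{\rho x+\psi(x-\rho)}{1+\rho}=x-1+e^{-x}\,\frac{e^{\rho}}{1+\rho}\ge\psi(x).\qquad\blacksquare$$

**Proof of Lemma 5.2.** By (1) and (3), $U-\mathcal TU\le U-\mathcal T^\pi U=\rho\,(V-U)$. $\blacksquare$

### A.2 Convergence of the Iteration

We allow an error in each round, since we will need this for sampling.

**Lemma A.1.** *Let $L\ge1$, and let $V_0,\dots,V_L$ be value functions with $\|V_{j+1}-\Lambda V_j\|\le\xi$. Suppose $V^-\le V_0\le V^+$ for a subsolution $V^-$ and a supersolution $V^+$. Then $V^--j\xi\le V_j\le V^++j\xi$ for all $j$. Moreover, for every nonterminal $s$ and every $\omega\ge V^+(s)-V^-(s)+2L\xi$,*
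$$\rho_{V_L}(s)\le\omega(\omega/L)^L+2\xi e^{\omega}.$$

*Proof.* The first claim follows by induction from Lemma 5.1, applied to $V^--j\xi$ and $V^++j\xi$.

Fix $s$, and write $\rho_j=\rho_{V_j}(s)$ and $d_j=(V_j(s)-\Lambda V_j(s))_+$. Since $\mathcal TV_0\ge\mathcal TV^-\ge V^-$, we have $\rho_0\le\omega$. The operator $\mathcal T$ is nonexpansive, so Lemma 5.2 gives $\rho_{j+1}\le\rho_jd_j+2\xi$. Hence
$$\rho_L\le\omega\,\Pi_L+2\xi\sum_{i=0}^{L-1}\Pi_i,\qquad\text{where }\Pi_i=d_{L-i}\cdots d_{L-1}\text{ and }\Pi_0=1.$$

Let $i\ge1$. If $\Pi_i\ne0$, then each of its factors satisfies $0<d_j\le V_j(s)-V_{j+1}(s)+\xi$. Their sum is therefore at most
$$V_{L-i}(s)-V_L(s)+i\xi\le V^+(s)-V^-(s)+2L\xi\le\omega.$$
By the inequality of arithmetic and geometric means, $\Pi_i\le(\omega/i)^i\le\omega^i/i!$. The claim follows. $\blacksquare$

**Proof of Theorem 5.3.** Every value function satisfies $V\le\mathcal T^{\pi_V}V+\rho_V$. By backward induction,
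$$V\le V^{\pi_V}+H\|\rho_V\|.\tag{5}$$
Apply Lemma A.1 with $\xi=0$, $V^-=V^\star$, $V^+=V^\star+\eta$ and $\omega=\eta$. It gives $V_L\ge V^\star$ and $\|\rho_{V_L}\|\le\eta(\eta/L)^L$. Now use (5). $\blacksquare$

Close to $V^\star$, convergence is quadratic.

**Lemma A.2.** *If $V$ is a value function with $\|V-V^\star\|\le\delta$, then $\|\Lambda V-V^\star\|\le3H\delta^2$ and $\|V^\star-V^{\pi_V}\|\le H\delta^2/2$.*

*Proof.* Let $Y=Q_V-Q_{V^\star}$, so that $|Y|\le\delta$. Hoeffding's lemma gives
$$\mathrm{KL}(\pi_V\|\pi^\star)=\mathbb E_{\pi_V}Y+\ln\mathbb E_{\pi_V}e^{-Y}\le\delta^2/2 .$$
With (2), this proves the second claim.

Let $U=\Lambda V$ and $q=\rho_V/(1+\rho_V)\le2\delta$. By (1) and (3),
$$U-V^\star=q\,(V-V^\star)+(1-q)\big(\langle\pi_V,Q_U-Q_{V^\star}\rangle-\mathrm{KL}(\pi_V\|\pi^\star)\big).$$
So the supremum of $|U-V^\star|$ grows by at most $2\delta^2+\delta^2/2$ per layer. $\blacksquare$

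### A.3 The Sampling Error

From now on, $V_j(s)$ denotes the expected output of $\mathrm{Sample}_j(s)$. Put
$$B_h=(H+1-h)(R+\ln A)+\eta,\qquad B=B_1.$$
Given target accuracies $\xi_0,\dots,\xi_J$, we set $n_j=\lceil36AH^2B^4/\xi_j^2\rceil$.

**Lemma A.3.** *Suppose $0\le V_0\le B_h$ on $\mathcal S_h$ for each $h$. Then:*

1. *$\|V_{j+1}-\Lambda V_j\|\le\xi_j$ for all $j<J$.*
2. *The policy $\bar\pi$ of $\mathrm{Plan}$ satisfies $V^{\bar\pi}\ge V^{\pi_{V_J}}-\xi_J$.*
3. *One call to $\mathrm{Plan}$ makes at most $\prod_{j=0}^J3AHn_j$ queries.*

*Proof.* By induction on $j$ and backward induction on $h$, every output of $\mathrm{Sample}_j$ on $\mathcal S_h$ lies in $[0,B_h]$. The same bounds hold for $\Lambda V_j$ and for the value of any policy.

Fix a nonterminal $s$, and write $v=V_j(s)$ and $Q=Q_{V_j}(s,\cdot)$. For the estimates computed by $\mathrm{Estimate}_j(s)$, let
$$\Gamma=\max\big(|\hat v-v|,\|\hat Q-Q\|\big).$$
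The $A+1$ estimates are unbiased and each has variance at most $B^2/(4n_j)$. Therefore
$$\mathbb E\,\Gamma\le B\sqrt{A/n_j}\le\frac{\xi_j}{6HB}.\tag{6}$$

Let $U$ be any value function with $0\le U\le B_h$ on each $\mathcal S_h$. Write $\pi=\pi_{V_j}(\cdot|s)$, $G=\mathcal T^{\pi}U(s)$ and $\hat G=\mathcal T^{\hat\pi}U(s)$. Then $G\in[0,B]$ and
$$G=\ln\sum_ae^{Q(a)}+\langle\pi,Q_U-Q\rangle,$$
and the same formula holds for $\hat G$ with $\hat Q$ and $\hat\pi$. Differentiating the softmax shows that $\|\hat\pi-\pi\|_1\le2\Gamma$. Since $\|Q_U-Q\|\le B$,
$$|\hat G-G|\le2\Gamma+2B\Gamma\le4B\Gamma.\tag{7}$$

*Claim 1.* Take $U=\Lambda V_j$. Let $q$ and $\hat q$ be the exact and estimated stopping probabilities, so that $|\hat q-q|\le2\Gamma$. We have $U(s)=qv+(1-q)G$, while
$$V_{j+1}(s)=\mathbb E\Big[\hat q\hat v+(1-\hat q)\hat G+(1-\hat q)\langle\hat\pi,Q_{V_{j+1}}-Q_U\rangle\Big].$$
By (7), the first two terms in the brackets differ from $U(s)$ by
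$$\big|\hat q(\hat v-v)+(1-\hat q)(\hat G-G)+(\hat q-q)(v-G)\big|\le6B\Gamma.$$
By (6), the supremum of $|V_{j+1}-U|$ grows by at most $\xi_j/H$ per layer.

*Claim 2.* Take $j=J$ and $U=V^{\pi_{V_J}}$, so that $G=U(s)$. We have $\bar\pi(\cdot|s)=\mathbb E\hat\pi$. Concavity of entropy, (6) and (7) give $\mathcal T^{\bar\pi}U(s)\ge\mathbb E\hat G\ge U(s)-\xi_J/H$. Backward induction proves the claim.

*Claim 3.* Let $C_j$ be the largest number of queries made by $\mathrm{Sample}_j$, so that $C_0=0$. Then $C_{j+1}\le H\big((A+1)n_jC_j+An_j+1\big)$, and hence $C_{j+1}+1\le3AHn_j(C_j+1)$. The same count, with $j=J$, bounds the cost of $\mathrm{Plan}$. $\blacksquare$

### A.4 Full Proof of Theorem 5.4

Since $V^\star\le V_0\le V^\star+\eta$, Lemma A.3 applies. We use $J=L+I$ rounds, in two phases.

**Phase 1: reaching $\|V_L-V^\star\|\le1/(8H)$.** If $\eta\le1/(8H)$, take $L=0$. Otherwise let $L$ be the least positive integer with
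$$2\eta\,(2\eta/L)^L\le\frac1{16H^2},\tag{8}$$
and use accuracy $\xi=1/(32H^2\beta^2L)$ in the first $L$ rounds. Then $2L\xi\le\eta$. Lemma A.1, with $V^-=V^\star$, $V^+=V^\star+\eta$ and $\omega=2\eta$, gives $V_L\ge V^\star-L\xi$ and
$$\|\rho_{V_L}\|\le\frac{1}{16H^2}+2\xi\beta^2\le\frac1{8H^2}.$$
Together with (5), this gives $\|V_L-V^\star\|\le1/(8H)$.

We check that $L=O(1+\eta+\ell)$. Put $x=(\ln H)/\eta$, and let $L'\ge c(1+\eta+\ell)$ for a large absolute constant $c$. Then
$$\frac{L'}{2\eta}\ge\frac c2\Big(1+\frac{x}{\ln(e+x)}\Big)\ge e\sqrt{e+x}.$$
Hence $(2\eta/L')^{L'}\le e^{-L'}(e+x)^{-L'/2}\le e^{-c(1+\eta)}H^{-c/2}$, so $L'$ satisfies (8).

**Phase 2: reaching accuracy $\varepsilon$.** Let $I=\lceil\log_2\log_2(1/\varepsilon)\rceil$ and $\delta_i=2^{-2^i}/(4H)$. For $0\le i<I$, set $\xi_{L+i}=H\delta_i^2$. We have $\delta_0=1/(8H)$ and $4H\delta_i^2=\delta_{i+1}$. So Lemma A.2 gives $\|V_{L+i}-V^\star\|\le\delta_i$ by induction.

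In particular $\|V_J-V^\star\|\le\varepsilon/(4H)$, and $\pi_{V_J}$ is $\varepsilon/2$-optimal by Lemma A.2. With $\xi_J=\varepsilon/2$, Lemma A.3 shows that the planner is $\varepsilon$-optimal.

**Counting queries.** The quantities $B$, $L$ and $1/\xi$ are at most polynomial in $\beta AHR$. Also,
$$\prod_{i<I}\xi_{L+i}^{-2}\le(16H)^{2I}\,2^{4\cdot2^I}\le(16H)^{2I}\varepsilon^{-8}.$$
By Lemma A.3, the number of queries is at most $(\beta AHR)^{O(L+I+1)}\varepsilon^{-10}$. $\blacksquare$

## B Full Proof of the Lower Bound

The actions are $\pm1$. We subtract $\ln2$ per remaining step from all values. The Bellman equation then reads
$$V(s)=\ln\big(\tfrac12e^{Q(s,1)}+\tfrac12e^{Q(s,-1)}\big).$$
Set
$$L=\lfloor\ell/28\rfloor\ge2,\qquad u=\min\Big(1,\frac{\eta}{L+1}\Big),\qquad K=\lfloor H^{1/4}/3\rfloor,\qquad k=4K^2 .$$
Note that $\ln H\ge\ell\ge56$.

### B.1 The Construction

A *gadget* is a fixed finite tree-shaped MDP whose leaves all have the same depth, called its *length*. Its rewards are random, and their law depends on an input bit $b$. It has *gap* $w$ and *width* $W$ if the following hold for both bits and for every outcome of the rewards.

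- The optimal value of the root is $v+bw$, for a nonrandom number $v$.
- The optimal value of every state lies in a nonrandom interval of length $W$ that depends only on the depth of the state.

The base gadget $\mathcal G_0$ consists of one step in which both actions have reward $bu$. Its gap and width are $u$. We build larger gadgets by two operations.

**Masking.** Let $\mathcal G$ have gap $w\le1$ and width $W\ge w$. The gadget $\mathrm{Mask}(\mathcal G)$ begins with $k$ steps of zero reward. At state $z$, action $a$ leads to the child $(z,a,c)$, where $c\in\{\pm1\}$ is a fair coin. Each such state $z$ carries an independent uniform hidden sign $\sigma_z$. Define a hidden sum by $S(\text{root})=0$ and
$$S(z,a,c)=\begin{cases}S(z)+\sigma_za&\text{if }b=1,\\ S(z)+\sigma_zc&\text{if }b=0.\end{cases}$$

From a state $z$ at depth $k$, either action gives zero reward and leads to a uniformly random one of $2K$ children, called *slots*. The thresholds $-K+\frac12,-K+\frac32,\dots,K-\frac12$ are assigned to these slots in a hidden, uniformly random order, independently for each $z$. The slot with threshold $\theta$ is the root of an independent copy of $\mathcal G$ with input bit $\mathbf 1\{S(z)>\theta\}$.

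**Repeating.** The gadget $\mathrm{Repeat}_m(\mathcal G)$ plays $\mathcal G$ $m$ times in a row. Every leaf of a copy in the first $m-1$ plays is the root of a new independent copy. All copies have the same input bit $b$.

**Lemma B.1.** *Let $\mathcal G$ have length $T$, gap $w\le 1$ and width $W\ge w$.*

1. *$\mathrm{Mask}(\mathcal G)$ has length $T+k+1$, width $W$, and a gap $w'\in[w^2/50,\,w/2]$.*
2. *$\mathrm{Repeat}_m(\mathcal G)$ has length $mT$, width $W+mw$, and gap $mw$.*

*Proof.* For the first claim, let $X(S)$ be the fraction of the thresholds that are below $S$. A state at depth $k$ has value $v+wX(S)$. By backward induction, the value at depth $i\le k$ is a function $f_i(S)\in[v,v+w]$, where
$$e^{f_i(S)}=\tfrac12e^{f_{i+1}(S+1)}+\tfrac12e^{f_{i+1}(S-1)}\quad\text{if }b=1,$$
$$f_i(S)=\tfrac12f_{i+1}(S+1)+\tfrac12f_{i+1}(S-1)\quad\text{if }b=0.$$
In particular, the width is still $W$.

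Now let $S$ be a sum of $k$ independent uniform signs, and let $X=X(S)$. The law of $X$ is symmetric about $1/2$. The root value is $v+\ln\mathbb Ee^{wX}$ if $b=1$, and $v+w/2$ if $b=0$. So the gap is
$$w'=\ln\mathbb E\cosh\big(w(X-\tfrac12)\big)\le w/2 .$$
Since $\mathbb ES^4\le3k^2$, the Paley–Zygmund inequality gives $\Pr(|S|\ge K)\ge3/16$. On this event $X\in\{0,1\}$. Using Jensen's inequality and $\ln\cosh x\ge x^2/2-x^4/12$, we get $w'\ge\frac3{16}\ln\cosh(w/2)\ge w^2/50$.

For the second claim, the value of a state in the $i$-th play is its value within its own copy, plus $(m-i)(v+bw)$. $\blacksquare$

Define $\mathcal G_{j}=\mathrm{Repeat}_m(\mathrm{Mask}(\mathcal G_{j-1}))$, where $m=\lfloor u/w'\rfloor$ and $w'$ is the gap of the mask. By induction, $m\le200/u$, the gap of $\mathcal G_j$ lies in $[u/2,u]$, and $\mathcal G_j$ has width $(j+1)u$. Its length $T_j$ satisfies
$$T_j+k+1\le(201/u)^j(k+2).$$

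The hard MDP plays the following game $n=\lceil400/u^2\rceil$ times in a row. The game starts at a *choice state* $z$, which carries an independent uniform hidden bit $b_z$. Action $1$ leads to a copy of $\mathcal G_L$ with input $b_z$, and action $-1$ leads to a copy with input $1-b_z$. Both actions have zero reward. Until $n$ games have been played, every leaf is a new choice state.

**The sandwich holds.** The value of one game does not depend on $b_z$. Hence all values at a given depth lie in a nonrandom interval of length $(L+1)u\le\eta$. Let $\widetilde V$ be the lower endpoint of this interval, with the $\ln 2$ terms restored. It satisfies Assumption 1 and reveals nothing about the hidden variables.

**The horizon suffices.** Let $y=e+(\ln H)/\eta$. Since $L+1\le\ln H$, we have $1/u\le y$, and so $\ln(201/u)\le7\ln y$. Also $L+2\le2L\le\ell/14$. Therefore
$$(201/u)^{L+2}\le\sqrt H.\tag{9}$$
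Since $k+2\le\sqrt H$ and $n\le(201/u)^2$, the total length $n(T_L+1)$ is at most $H$. We pad with steps of zero reward to reach exactly $H$.

### B.2 Hiding the Choice Bits

**Lemma B.2.** *Consider any procedure that adaptively reads at most $N'$ rewards of the random MDP. Its run can be simulated, with the correct joint law of the run and the choice bits, so that the simulation inspects a choice bit with probability at most $N'H^{-L/12}$.*

*Proof.* Give the base gadgets level $0$, and give level $j$ to the masks introduced in $\mathcal G_j$. For $1\le j\le L$, the input of a level $j-1$ object is the bit of a slot in a level $j$ mask. The input of a level $L$ mask is determined by a choice bit. Only base gadgets have nonzero rewards. So reading a reward causes at most one *request* for the bit of a slot in a level $1$ mask.

*The simulation.* Each mask answers requests lazily. It keeps two sets of signs, $\sigma^0$ and $\sigma^1$, one for each possible input. These define two sums, $S^0$ and $S^1$. A repeated request is answered from memory. For a new slot, the mask does the following.

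1. It follows the path from its root to the slot. Suppose a state $z$ at depth less than $k$ has no signs yet, and the path leaves $z$ through $(a,c)$. The mask draws a uniform sign $\chi$ and sets $\sigma^1_z=\chi a$ and $\sigma^0_z=\chi c$.
2. It draws the threshold $\theta$ of the slot uniformly from those not yet used by its sibling slots.
3. If $\mathbf 1\{S^0>\theta\}=\mathbf 1\{S^1>\theta\}$, it returns this common value. Otherwise it requests its own input $b$, unless it already knows $b$, and returns $\mathbf 1\{S^b>\theta\}$.

*Correctness.* For a fixed input $b$, this procedure draws the signs $\sigma^b$ and the thresholds on demand, with their correct conditional laws. It always returns $\mathbf 1\{S^b>\theta\}$.

Replace the true masks by lazy ones level by level, starting from level $1$. When replacing level $j$, condition on the choice bits and on all variables of higher levels. This fixes the inputs of the level $j$ masks. The procedure and the lower levels interact with those masks only through requests, so the law of the run is unchanged.

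*Counting requests.* Along the edge through which a state was first left, $S^0$ and $S^1$ both change by $\chi$. Along any other edge, their difference changes by at most $2$. The union of the paths of $i$ requests has at most $i-1$ branching states. So at the $i$-th new request to a mask,
$$|S^0-S^1|\le2(i-1).$$
If $i\le\sqrt K$, at least $K$ thresholds are unused, and at most $2\sqrt K$ of them lie between $S^0$ and $S^1$. Given the past, the two answers then disagree with probability at most $2/\sqrt K$.

A mask issues at most one request. It does so only if it receives more than $\sqrt K$ new requests, or if there is a disagreement among the first $\sqrt K$. Let $N_j$ be the total number of requests issued by objects of level $j$. Summing over the masks of level $j$ gives
$$\mathbb EN_j\le\Big(\frac1{\sqrt K}+\frac2{\sqrt K}\Big)\mathbb EN_{j-1}\le H^{-1/12}\,\mathbb EN_{j-1}.$$
The last step uses $K\ge H^{1/4}/4$ and $H^{1/24}\ge6$. Finally, $N_0\le N'$, and a choice bit is inspected only if $N_L\ge1$. $\blacksquare$

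### B.3 Proof of Theorem 5.5

Draw the random MDP, and run the planner for one episode. At most $N'=H^{\ell/336-1}$ rewards are read. Since $L\ge\ell/28-1$, Lemma B.2 and (9) show that a choice bit is inspected with probability at most $H^{-11/12}\le u/20$.

Let $z_i$ be the $i$-th choice state visited, and let $a_i^\star$ be the action at $z_i$ whose gadget has input $1$. Unless a choice bit is inspected, the run coincides with one that is independent of all the choice bits. Averaging over the MDP and the episode, we get
$$\mathbb E\,\pi(a_i^\star|z_i)\le\frac12+\frac u{20}.$$

The gap $w$ of $\mathcal G_L$ lies in $[u/2,1]$, so
$$\pi^\star(a_i^\star|z_i)=\frac1{1+e^{-w}}\ge\frac12+\frac w5\ge\frac12+\frac u{10}.$$
By the inequalities of Pinsker and Jensen,
$$\mathbb E\,\mathrm{KL}\big(\pi(\cdot|z_i)\,\|\,\pi^\star(\cdot|z_i)\big)\ge2\Big(\frac u{20}\Big)^2=\frac{u^2}{200}.$$
Summing over the $n\ge400/u^2$ games and using (2) gives $\mathbb E[V^\star(s_1)-V^\pi(s_1)]\ge2$. So the suboptimality is at least $2$ for some outcome of the MDP. $\blacksquare$

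## C Supporting Results for Section 6

### C.1 Proof of Theorem 6.1

Clip $\widetilde V$ to $[0,(H+1-h)(R+\ln A)]$ on $\mathcal S_h$. This can only reduce its error. We run Algorithm 2 with $\eta=c\ln M$, and put $\zeta=\kappa He^{-\eta}$. For a large enough absolute constant $c$, we have $28B\zeta\le\varepsilon$. Because of the clipping, Lemma A.3 applies.

**A subsolution and a supersolution.** For $s\in\mathcal S_h$, define
$$Z(s)=\mathbb E_{\pi^\star}\Big[\max_{h\le i\le H+1}e^{|\widetilde V(s_i)-V^\star(s_i)|}\,\Big|\,s_h=s\Big],$$
$$V^+=V^\star+\eta+\ln Z,\qquad V^-=V^\star-\ln(1+e^{-\eta}Z).$$
Since $Z\ge e^{|\widetilde V-V^\star|}$, we have $V^-\le V_0\le V^+$. The process $Z(s_h)$ is a supermartingale under $\pi^\star$. So Jensen's inequality gives
$$\mathcal TV^+(s)\le V^\star(s)+\eta+\ln\mathbb E_{\pi^\star}[Z(s_{h+1})\mid s_h=s]\le V^+(s),\qquad \mathcal TV^-\ge\mathcal T^{\pi^\star}V^-\ge V^-.$$

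**The parameters.** Call $s$ *good* if $Z(s)\le e^{2\eta}$. At good states, $V^+-V^-\le4\eta+1$. Put $\omega=4\eta+2$. Use $J=L=\lceil e\omega\rceil$ rounds with accuracy $\xi=\zeta/(4HLe^{\omega})$, and set $\xi_J=\varepsilon/2$. By Lemma A.3, the sample complexity is $M^{O(\ln M)}$.

By Lemma A.1, $V^--\zeta\le V_L\le V^++\zeta$, and at good nonterminal states
$$\rho_{V_L}\le\omega e^{-L}+2\xi e^\omega\le\zeta/H.$$
Since $Z(s_1)\le\kappa H$, we also have $V_L(s_1)\ge V^\star(s_1)-2\zeta$.

**The policy rarely leaves the good states.** Let $\pi=\pi_{V_L}$. Let $\nu$ be the first time at which the state is not good, or $H+1$ if there is no such time. Let $F$ be the expected reward and entropy that $\pi$ collects before time $\nu$. Summing $V_L\le\mathcal T^\pi V_L+\rho_{V_L}$ up to time $\nu$ gives
$$F+\mathbb E_\pi V_L(s_\nu)\ge V_L(s_1)-\zeta\ge V^\star(s_1)-3\zeta.\tag{10}$$

Let $D$ be the KL divergence between the laws of the stopped trajectory under $\pi$ and under $\pi^\star$. Summing (1) gives $V^\star(s_1)=F+\mathbb E_\pi V^\star(s_\nu)+D$. With (10),
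$$D\le\mathbb E_\pi(V_L-V^\star)(s_\nu)+3\zeta.\tag{11}$$

Put $g=(V_L-V^\star)(s_\nu)+\mathbf 1\{\nu\le H\}$. If $\nu=H+1$, then $g=0$. Otherwise $e^g\le e^{2+\eta}Z(s_\nu)\le e^{2-\eta}Z(s_\nu)^2$. By Jensen's inequality and the hypothesis, $\mathbb E_{\pi^\star}Z(s_\nu)^2\le\kappa H$. The Donsker–Varadhan inequality now gives
$$\mathbb E_\pi g\le D+\ln\mathbb E_{\pi^\star}e^g\le D+e^2\zeta.$$
Combining this with (11) yields $\Pr_\pi(\nu\le H)\le11\zeta$.

**Conclusion.** Rewards and entropy are nonnegative, and $V_L\le B$. So (10) gives
$$V^\pi(s_1)\ge F\ge V^\star(s_1)-3\zeta-11B\zeta\ge V^\star(s_1)-\varepsilon/2 .$$
By Lemma A.3, the planner loses at most a further $\varepsilon/2$. $\blacksquare$

### C.2 Proof of Corollary 6.2

Let $W_\tau$ be the optimal value function when entropy has weight $\tau$. Put $t=\Delta/\ln(AH/\varepsilon)\le1/2$. The gap condition gives
$$t\ln\sum_ae^{Q^\circ(s,a)/t}\le V^\circ(s)+tAe^{-\Delta/t}=V^\circ(s)+\frac{t\varepsilon}H .$$
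By backward induction, $V^\circ\le W_{t/2}\le W_t\le V^\circ+t\varepsilon$.

Multiply the rewards and $\widetilde V$ by $R=2/t$. The rescaled problem satisfies Assumption 1 with $\ln\beta=2C\ln(AH/\varepsilon)+1$. Theorem 5.4 gives an $\varepsilon$-optimal planner for it, with the stated sample complexity.

From any state, let $F$ be the expected unscaled reward of this planner's policy, and let $E$ be its expected total entropy. Then
$$F+\tfrac t2E\ge W_{t/2}-\tfrac t2\varepsilon\ge V^\circ-\tfrac t2\varepsilon,\qquad F+tE\le W_t\le V^\circ+t\varepsilon .$$
Subtracting the second inequality from twice the first gives $F\ge V^\circ-2t\varepsilon\ge V^\circ-\varepsilon$. $\blacksquare$

## D Limitations

Our results use a simulator, so they do not imply online regret bounds of the kind proved in [8]. The upper and lower bounds match up to a constant factor in the exponent when $\beta$ is at most polynomial in $H$. We do not determine the exponent for larger $\beta$, and we do not claim that the bounds of Section 6 or the dependence on $\varepsilon$ are optimal. The constants make Algorithm 2 impractical as written, and we have not evaluated the method experimentally.
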